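\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{titlesec}
\titleformat{\section}{\large\bfseries}{\thesection.}{.5em}{}
\titleformat{\subsection}{\normalfont\bfseries}{\thesubsection.}{.5em}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbI}{\mathbb I}
\newcommand{\Cov}{{\rm Cov}}

\begin{document}

\title{\textbf{\Large A Short Proof of the Exponential Run Length Law for Scan Score Statistics in Network Point Processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
We study the time to a false alarm of the scan score procedure that Zhang, Wang and Xie proposed for monitoring Hawkes networks. Their main theorem says that, under a Gaussian approximation of the statistic, this time is asymptotically exponential. Its proof combines the Chen--Stein method with normal tail estimates. We give a short elementary proof that needs neither. By stationarity, the probability that the first alarm comes at the $n$th update is non-increasing in $n$. The first alarm therefore seldom falls at the end of a block of updates, and the blocks become independent once their ends are removed. The resulting error bound is explicit and does not involve the threshold, the number of clusters or the marginal distribution. We also bound the average run length from both sides and shorten the computation of the Fisher information.

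\medskip\noindent\textbf{Keywords:} Average run length; Change-point detection; Hawkes process; Scan statistics}

\section{INTRODUCTION}

Events recorded on a network, such as trades or posts, often trigger further events at nearby nodes. The multivariate Hawkes process \citep{hawkes} describes this with a matrix of influence parameters, and a local anomaly appears as a change in a few entries of that matrix. An online detector raises an alarm when a statistic crosses a threshold. To set the threshold, one needs to know how long the detector runs when nothing has changed.

\citet{zwx} propose a detector that scans standardized score statistics over clusters of edges in a sliding window. Its calibration rests on their Theorem 4.4, which gives an exponential approximation of the run length and which we call the main theorem. Following \citet{yakir}, they divide time into blocks and apply the Poisson approximation theorem of \citet{agg} to the number of blocks containing an exceedance. They then split adjacent blocks to control joint exceedances, and estimate the resulting terms with the normal tail.

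There is also a classical route to such results. Maxima of finitely dependent sequences were studied by \citet{watson}. Bernstein's device of separating blocks by short gaps was applied to maxima by \citet{loynes}, \citet{leadbetter} and \citet{obrien}; see also \citet{djl}. In its usual form, this argument bounds the chance of an exceedance in any gap by a union bound, so it again needs the marginal tail. The work closest to ours is \citet{as}, which treats hitting times of mixing processes. There the error from each gap is carried through a telescoping sum, and the block length is tuned to the law of the hitting time. Finer approximations for scan statistics are given by \citet{janson}, \citet{haiman} and \citet{amarioarei}. Bounds on the average run length (ARL) of moving-sum charts are given by \citet{lai} and \citet{bh}.

In this paper, we keep the classical gaps but ask only whether the \emph{first} exceedance falls in one. For a stationary sequence, the time of the first exceedance has a non-increasing mass function. This fact is familiar from the theory of recurrence times \citep{kac,hlv}, and its proof takes one line. It shows that gaps occupying the last fraction $\varepsilon$ of every block contain the first exceedance with probability at most $\varepsilon$. The main theorem follows with no Poisson approximation theorem, no estimate of joint exceedances, no recursion for the error and no tail bound. The two ingredients are old. Our contribution is to combine them into a short proof of a stronger, non-asymptotic statement.

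Section 2 recalls the model, and Section 3 describes the procedure and the statement to be proved. Section 4 contains our results, of which Theorem \ref{thm:main} is the main one. Section 5 gives two examples, and Section 6 concludes. Proofs are in the appendices. The proof of the main theorem is \ref{app:main}, and it uses no other result.

\section{PRELIMINARIES}

Let $N_1,\dots,N_M$ count the events at the $M$ nodes of a network. Given a decay rate $\beta>0$, base rates $\mu_q>0$ and a nonnegative influence matrix $\mathbf A=(\alpha_{p,q})$, the Hawkes process has conditional intensities
\[
\lambda_q(t)=\mu_q+\sum_{p=1}^M\alpha_{p,q}Z_p(t),\qquad
Z_p(t)=\int_{[0,t)}e^{-\beta(t-s)}N_p(ds).
\]
For $\mathbf A=\mathbf 0$, the $N_q$ are independent Poisson processes. The log-likelihood on $[0,T]$ is
\begin{equation}\label{eq:llh}
\ell_T(\mathbf A)=\sum_{q=1}^M\Big(\int_0^T\log\lambda_q(t)\,N_q(dt)-\int_0^T\lambda_q(t)\,dt\Big).
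\end{equation}
The score of the edge $(p,q)$ is $S_T^{(p,q)}(\mathbf A)=\partial\ell_T(\mathbf A)/\partial\alpha_{p,q}$. The Fisher information $\mathcal I(\mathbf A)$ is the limiting covariance matrix of the scaled scores $T^{-1/2}S_T^{(p,q)}(\mathbf A)$.

\section{PROBLEM SETUP}

All probabilities below refer to the null hypothesis that the influence matrix stays at a known value $\mathbf A_0$. The procedure of \citet{zwx} uses $L$ clusters of edges and a window of length $w$, and it is updated every $\delta\le w$ time units. Suppose cluster $i$ has $R_i$ edges. Let $S^{(i)}_{t,w}$ be the vector of increments of their scores over $[t-w,t]$, and let $\mathcal I^{(i)}$ be the corresponding submatrix of $\mathcal I(\mathbf A_0)$. Define
\[
\Gamma^{(i)}_{t,w}=(wR_i)^{-1/2}\,\mathbf 1^\top(\mathcal I^{(i)})^{-1/2}S^{(i)}_{t,w},\qquad
\Gamma_t=\max_{1\le i\le L}|\Gamma^{(i)}_{t,w}|.
\]
Given a threshold $b$, call the update $n\ge1$ an \emph{exceedance} if $\Gamma_{n\delta}>b$. The stopping time is
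\[
T_b=\nu\delta,\qquad \nu=\inf\{n\ge1:\Gamma_{n\delta}>b\}.
\]

Zhang, Wang and Xie analyze $T_b$ under a Gaussian approximation (their Section 4.2.2). In it, the $\Gamma^{(i)}_{t,w}$ are centered and jointly Gaussian, and
\begin{equation}\label{eq:cov}
\Cov(\Gamma^{(i)}_{s,w},\Gamma^{(j)}_{t,w})=(1-|t-s|/w)^+\,\Sigma_{ij}
\end{equation}
for a correlation matrix $\Sigma$. Put $r=\lceil w/\delta\rceil-1$, so that $r<w/\delta\le r+1$. The covariance \eqref{eq:cov} depends on the times only through $|t-s|$, and it vanishes for $|t-s|\ge w$. Since the variables are jointly Gaussian, this gives the only two properties we need:
\begin{itemize}
\item[(S)] The sequence $(\Gamma_{n\delta})_{n\ge1}$ is strictly stationary.
\item[(D)] For every $n$, the families $(\Gamma_{l\delta})_{l\le n}$ and $(\Gamma_{l\delta})_{l>n+r}$ are independent.
\end{itemize}

Group the updates into blocks $B_j=\{(j-1)m+1,\dots,jm\}$ of length $m$. Let $X_j$ be the indicator that $B_j$ contains an exceedance, and put
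\[
W=X_1+\dots+X_k,\qquad \rho=\bbP(X_1=1).
\]
By (S), $\bbE W=k\rho$. Now fix $x\ge0$, let $f(b)=be^{b^2/2}$, and suppose that the integers $k$ and $m$ satisfy $km=xf(b)$. The main theorem of \citet{zwx} states that
\begin{equation}\label{eq:target}
\lim_{b\to\infty}\big|\bbP(T_b>xf(b)\delta)-e^{-\bbE W}\big|=0
\qquad\text{if } w/\delta\ll m\ll f(b),
\end{equation}
where $u\ll v$ means $u/v\to0$.

\section{ANALYSIS OF THE SCAN SCORE PROCEDURE}

We first compute the Fisher information at $\mathbf A_0=\mathbf 0$, which determines $\Sigma$ in that case. We then turn to the stopping time, for general $\mathbf A_0$. The two parts are independent of each other.

\subsection{Fisher Information of the Score}

The following is Theorem 4.1 of \citet{zwx}, with its cases merged into one formula.

\begin{theorem}\label{thm:fisher}
The score is
\begin{equation}\label{eq:score}
S_T^{(p,q)}(\mathbf A)=\int_0^T\frac{Z_p(t)}{\lambda_q(t)}\,N_q(dt)
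+\frac1\beta\int_0^T\big(e^{-\beta(T-s)}-1\big)N_p(ds).
\end{equation}
If $\mathbf A=\mathbf 0$, then as $T\to\infty$,
\[
\frac1T\Cov\big(S_T^{(p,q)}(\mathbf 0),S_T^{(p',q')}(\mathbf 0)\big)\to
\frac{\bbI\{q=q'\}}{\mu_q}\Big(\frac{\mu_p\mu_{p'}}{\beta^2}+\bbI\{p=p'\}\frac{\mu_p}{2\beta}\Big).
\]
\end{theorem}

The original proof treats three cases and conditions on the numbers of events. In \ref{app:fisher} we handle all cases at once by writing the score as a martingale integral, a standard device in point process inference \citep{ogata}.

\subsection{Distribution of the Stopping Time $T_b$}

Our main result bounds the error in \eqref{eq:target} by two terms, one for each of its two hypotheses.

\begin{theorem}\label{thm:main}
Assume {\rm(S)} and {\rm(D)}. For every threshold $b$ and all integers $k,m\ge1$,
\begin{equation}\label{eq:main}
\big|\bbP(T_b>km\delta)-e^{-\bbE W}\big|\le\frac rm+\frac1k .
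\end{equation}
In particular, \eqref{eq:target} holds.
\end{theorem}

\begin{remark}
The original proof uses (S), (D) and the normal marginals, and its error bound grows with $L$ and $x$. The bound \eqref{eq:main} shows that \eqref{eq:target} holds uniformly over $x\ge x_0$, for any $x_0>0$. It also allows the number of clusters to grow with $b$ at any rate.
\end{remark}

\begin{remark}
The Chen--Stein method approximates the whole distribution of $W$, which our argument does not attempt. The run length involves only the event $\{W=0\}=\{T_b>km\delta\}$.
\end{remark}

\subsection{Average Run Length}

The purpose of \eqref{eq:target} is to support the approximation $\bbE T_b\approx m\delta/\rho$. Convergence of distributions does not by itself give convergence of means, so we record a direct bound.

\begin{theorem}\label{thm:arl}
Assume {\rm(S)} and {\rm(D)}. If $m>r$ and $\rho>0$, then
\[
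1-2\rho\le\frac{\bbE T_b}{m\delta/\rho}\le\frac1{1-r/m}.
\]
\end{theorem}

Under the Gaussian approximation, a union bound gives $\rho\le Lm/f(b)$. Hence $\bbE T_b\sim m\delta/\rho$ when $L$ is fixed and $w/\delta\ll m\ll f(b)$.

\section{EXAMPLES}

\subsection{Order of the Error Bound}

Under (S) and (D) alone, neither term of \eqref{eq:main} can be improved in order. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with $\bbP(\xi_1\le b)=e^{-1/(km)}$, and take $\Gamma_{n\delta}=\max(\xi_n,\dots,\xi_{n+r})$. Then (S) and (D) hold, and
\[
\bbP(T_b>km\delta)=e^{-1-r/(km)},\qquad \bbE W=k\big(1-e^{-(1+r/m)/k}\big).
\]
As $k\to\infty$, the left side of \eqref{eq:main} tends to $e^{-1}(1-e^{-r/m})$, which is of order $r/m$ for $r\le m$. When $r=0$, it is asymptotic to $1/(2ek)$.

\subsection{A Statistic Needing No Approximation}

Suppose that $\mathbf A_0=\mathbf 0$ and that a full window of data is available at the first update. Suppose also that the score at time $t$ is recomputed from the events in $(t-w,t]$ alone. Poisson processes have stationary independent increments, so (S) and (D) hold exactly. Theorems \ref{thm:main} and \ref{thm:arl} therefore apply to this variant for every window length, although the statistic is not Gaussian.

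\section{CONCLUSION}

We have shown that the exponential law for the run length of the scan score procedure follows from stationarity and finite-range dependence alone, with error at most $r/m+1/k$. The argument applies to any sliding-window detector with these two properties. For a general Hawkes process, the exact score has infinite memory. As in \citet{zwx}, property (D) then comes from the Gaussian approximation, and we have not studied the error of that approximation.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Theorem \ref{thm:fisher}}\label{app:fisher}

\begin{proof}
Differentiating \eqref{eq:llh} gives $S_T^{(p,q)}=\int_0^T(Z_p/\lambda_q)\,dN_q-\int_0^TZ_p\,dt$. By Fubini's theorem, this is \eqref{eq:score}.

Let $\mathbf A=\mathbf 0$ and $\tilde N_q(dt)=N_q(dt)-\mu_q\,dt$. We use the isometry for compensated Poisson integrals \citep[Chapter II]{abgk}. It says that if $H,K$ are predictable and $\bbE\int_0^T(H^2+K^2)\,dt<\infty$, then the two stochastic integrals below have mean zero and
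\begin{equation}\label{eq:iso}
\bbE\Big[\int_0^TH\,d\tilde N_q\int_0^TK\,d\tilde N_{q'}\Big]
=\bbI\{q=q'\}\,\mu_q\int_0^T\bbE[H(t)K(t)]\,dt .
\end{equation}
We have $Z_p(t)=\mu_p(1-e^{-\beta t})/\beta+\int_{[0,t)}e^{-\beta(t-s)}\tilde N_p(ds)$. So \eqref{eq:iso}, with deterministic integrands, gives
\[
\bbE[Z_p(t)Z_{p'}(t)]=\frac{\mu_p\mu_{p'}}{\beta^2}(1-e^{-\beta t})^2+\bbI\{p=p'\}\frac{\mu_p}{2\beta}(1-e^{-2\beta t}).
\]
This is bounded, and $Z_p$ is adapted and left-continuous. Hence \eqref{eq:iso} also applies to $S_T^{(p,q)}(\mathbf 0)=\mu_q^{-1}\int_0^TZ_p\,d\tilde N_q$, and
\[
\frac1T\Cov\big(S_T^{(p,q)}(\mathbf 0),S_T^{(p',q')}(\mathbf 0)\big)
=\frac{\bbI\{q=q'\}}{\mu_q}\cdot\frac1T\int_0^T\bbE[Z_p(t)Z_{p'}(t)]\,dt .
\]
As $T\to\infty$, the average tends to the limit of the integrand.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Put $\varepsilon=r/m$. We may assume $\varepsilon<1$, since otherwise \eqref{eq:main} is trivial. By (S), for every $n\ge1$,
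\[
\bbP(\nu=n+1)\le\bbP\big(\Gamma_{l\delta}\le b\text{ for }2\le l\le n,\ \Gamma_{(n+1)\delta}>b\big)=\bbP(\nu=n).
\]
So if $G_j$ consists of the last $r$ of the $m$ updates in $B_j$, then
\begin{equation}\label{eq:gap}
\bbP(\nu\in G_j)\le\varepsilon\,\bbP(\nu\in B_j).
\end{equation}
Taking $j=1$, we see that $\rho'=\bbP(\nu\le m-r)$ satisfies $(1-\varepsilon)\rho\le\rho'\le\rho$.

By (S) and (D), the event that none of $B_1\setminus G_1,\dots,B_k\setminus G_k$ contains an exceedance has probability $(1-\rho')^k$. This event contains $\{\nu>km\}$. On the rest of it, $\nu$ lies in some $G_j$, which has probability at most $\varepsilon$ by summing \eqref{eq:gap} over $j$. Therefore
\begin{equation}\label{eq:sandwich}
(1-\rho')^k-\varepsilon\le\bbP(\nu>km)\le(1-\rho')^k .
\end{equation}

It remains to compare $(1-\rho')^k$ with $e^{-y}$, where $y=k\rho=\bbE W$. By convexity of the exponential,
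\[
(1-\rho')^k\le e^{-(1-\varepsilon)y}\le(1-\varepsilon)e^{-y}+\varepsilon\le e^{-y}+\varepsilon .
\]
By $1+\rho\le e^{\rho}$, Bernoulli's inequality and $y^2e^{-y}\le1$,
\[
(1-\rho')^k\ge(1-\rho)^k\ge e^{-y}(1-\rho^2)^k\ge e^{-y}(1-y^2/k)\ge e^{-y}-1/k .
\]
Substituting these bounds into \eqref{eq:sandwich} proves \eqref{eq:main}.

If $km=xf(b)$ with $x>0$, the right side of \eqref{eq:main} is at most $w/(m\delta)+m/(xf(b))$. This tends to $0$ when $w/\delta\ll m\ll f(b)$. If $x=0$, both terms in \eqref{eq:target} equal $1$.
\end{proof}

\section{Proof of Theorem \ref{thm:arl}}

\begin{proof}
We keep the notation of \ref{app:main}. The upper bound follows from \eqref{eq:sandwich}:
\[
\bbE\nu\le m\sum_{k\ge0}\bbP(\nu>km)\le\frac m{\rho'}\le\frac m{(1-\varepsilon)\rho}.
\]
In particular, $\nu$ is almost surely finite.

For the lower bound, let $n>-m$ be an integer. The event $\{n<\nu\le n+m\}$ requires both $\nu>n-r$ and an exceedance among the updates in $(n,n+m]$. These two events are independent by (D), the first being certain when $n\le r$. The second has probability at most $\rho$ by (S). Each value of $\nu$ lies in exactly $m$ of the intervals $(n,n+m]$, so
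\[
m=\sum_{n>-m}\bbP(n<\nu\le n+m)\le\rho\sum_{n>-m}\bbP(\nu>n-r)=\rho\,(\bbE\nu+m+r-1).
\]
Since $r<m$, this gives $\bbE\nu\ge(1-2\rho)\,m/\rho$.
\end{proof}

\end{document}
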